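# On the Asymptotic Optimality of the Group Lasso Estimator without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, in ANOVA models with many empty cells, the group lasso with the weights of Yuan and Lin (2006) needs no tuning parameter. Its limit as the penalty vanishes reproduces every observed cell mean. Nonetheless, for bounded responses and $o(n)$ effects, its truncated predictions are persistent with respect to all group-lasso balls of radius $o(\sqrt n)$, under a condition on the cell probabilities that is necessary and sufficient. Neither order can be improved. Persistence extends to general overparametrized designs with exponentially many groups. For nearly uniform sampling we prove an oracle inequality along the whole lower part of the solution path. For uniform sampling we find the exact loss, which for strong sparse signals is twice that of least squares on the true model. No other power of the group sizes has these properties.

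**AMS 2000 subject classifications:** Primary 62J07; secondary 62J10.

**Keywords and phrases:** Group-Lasso, ANOVA, Empty Cells, Interpolation, Oracle Inequalities, Persistence.

## 1. Introduction

The group lasso of Yuan and Lin (2006) penalizes each block of regression coefficients by its Euclidean norm, multiplied by the square root of its dimension. Oracle inequalities for it were obtained by Nardi and Rinaldo (2008), Huang and Zhang (2010) and Lounici et al. (2011), and for its square-root version by Bunea et al. (2014). All of them require a penalty level large enough to dominate the noise in every block. Nardi and Rinaldo (2008), whose leading example is the unbalanced ANOVA model with empty cells, also study persistence in the sense of Greenshtein and Ritov (2004), for the estimator constrained to a ball of radius $o((n/\log n)^{1/4})$. Later work on norm-constrained least squares reaches radii of order $\sqrt n$ up to logarithmic factors, with the radius supplied by the user (Srebro et al., 2010; Bartlett et al., 2012).

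When the penalty level tends to zero in an overparametrized model, the estimator becomes a minimum-norm interpolator of noisy data. Such estimators can be consistent (Bartlett et al., 2020). For non-Euclidean norms, the theory mostly concerns Gaussian designs or designs with independent coordinates (see, e.g., Koehler et al., 2021; Donhauser et al., 2022; Barzilai and Shamir, 2026). The lasso interpolator converges only at a logarithmic rate (Wang et al., 2022). For the group lasso, Chinot et al. (2022) allow adversarial errors and bound the loss by a multiple of the noise level, which does not vanish. Interpolators with optimal or nearly optimal rates have been built for that purpose, by using singular kernels or by adding a suitably scaled component that absorbs the residuals (Muthukumar et al., 2020; Chhor et al., 2022; Haas et al., 2023; Zhou and Ge, 2023; Kur and Bizeul, 2026).

We show that the ordinary group lasso needs no such device. With the weights of Yuan and Lin, all large blocks charge the same price for fitting noise, to first order. The high-order interactions then serve as an error term, and the remaining effects are shrunk by an amount that adapts to the unknown noise level. Our first contribution is persistence at the optimal radius, for all radii at once and with no model for the response. In ANOVA models we characterize the cell probabilities for which it holds. Our second contribution is an oracle inequality and an exact formula for the loss, valid for all penalty levels from zero up to the noise level. The usual restricted eigenvalue arguments are unavailable here, because the noise puts every block at the boundary of the subgradient conditions.

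Section 2 describes the settings. Section 3 deals with persistence, and Section 4 with estimation and with the role of the weights. The proofs are in Section 5 and in the Appendix.

## 2. The Group-Lasso Settings

We observe *iid* copies $(x_i,y_i)$, $1\le i\le n$, of a pair $(x,y)$, and write $Y=(y_1,\dots,y_n)^\top$. The covariates come in blocks $\phi_h(x)\in\mathbb R^{d_h}$, indexed by a finite set $\mathcal H$ and normalized so that
$$\|\phi_h(x)\|^2=d_h\quad\text{for all }x\text{ and }h. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. Let $X_h$ be the matrix with rows $\phi_h(x_i)^\top$. Let $X$ be the concatenation of the $X_h$, with $d=\sum_hd_h$ columns, and let $\Pi$ be the projection onto its range. We set
$$f_\beta=\sum_h\phi_h^\top\beta_h,\qquad \Omega(\beta)=\sum_h\sqrt{d_h}\,\|\beta_h\|,\qquad M_h=\frac{X_hX_h^\top}{d_h}.$$
The entries of $M_h$ are $k_h(x_i,x_j)$, where $k_h(x,x')=\phi_h(x)^\top\phi_h(x')/d_h$, and its diagonal entries equal one.

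For $\lambda>0$, the group-lasso estimator $\widehat\beta(\lambda)$ is any minimizer of
$$\frac1{2n}\|Y-X\beta\|^2+\lambda\,\Omega(\beta). \tag{2}$$
We define $\widehat\beta(0)$ as any minimizer of $\Omega$ among the least squares solutions. For every $\lambda\ge0$, the subgradient conditions provide a vector $u$ in the range of $X$ such that, with $\tau=n\lambda$,
$$\Pi Y-X\widehat\beta(\lambda)=\tau u,\qquad X^\top u\in\partial\Omega(\widehat\beta(\lambda)). \tag{3}$$
The inclusion $X^\top u\in\partial\Omega(\beta)$ means that $u^\top M_hu\le1$ and $\beta_h=\|\beta_h\|X_h^\top u/\sqrt{d_h}$ for all $h$.

The blocks and the distribution of $(x,y)$ may change with $n$. Every statement about $\widehat\beta(\lambda)$ holds simultaneously for all solutions.

### 2.1. Example: ANOVA Models

Let $x$ be a random cell of a table $\mathcal I$ formed by $K$ factors with $I_1,\dots,I_K\ge2$ levels, and let $p(x)$ denote the cell probabilities. In the *saturated model*, $\mathcal H$ consists of all subsets of $\{1,\dots,K\}$. The block $\phi_h$ is a basis of the space of $h$-interactions, orthonormal for the uniform distribution on $\mathcal I$. Then $d=|\mathcal I|$, $d_h=\prod_{k\in h}(I_k-1)$ and
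$$k_h(x,x')=\prod_{k\in h}\frac{I_k1\{x_k=x'_k\}-1}{I_k-1},$$
so (1) holds. The average of $f_\beta^2$ over all cells, empty or not, is $\|\beta\|^2$. The matrix $XX^\top/d$ has entries $1\{x_i=x_j\}$, so its non-zero eigenvalues are the non-zero cell counts.

For $v\in\mathbb R^n$, let $\beta^v$ represent the function that equals the cell mean of $v$ on occupied cells and zero elsewhere. By the Cauchy–Schwarz inequality,
$$X\beta^v=\Pi v,\qquad \Omega(\beta^v)\le\sqrt d\,\|\beta^v\|\le\|v\|. \tag{4}$$

## 3. Persistence

In this section we assume that $|y|\le1$, and nothing else about the response. Write $[t]$ for the point of $[-1,1]$ closest to $t$, and let
$$R(\beta)=\mathbb E(y-f_\beta(x))^2,\qquad \overline R(\beta)=\mathbb E(y-[f_\beta(x)])^2 .$$
Let $B_n=\{\beta:\Omega(\beta)\le b_n\}$ and $R_n^*=\min_{B_n}R$. We call $\widehat\beta$ *persistent* with respect to $\{B_n\}$ if
$$\big(\overline R(\widehat\beta)-R_n^*\big)_+\xrightarrow{p}0 .$$
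Thus predictions are truncated to the range of the response. The positive part is taken because $\widehat\beta$ need not belong to $B_n$.

### 3.1. General Designs

Let $\Sigma_h=\mathbb E\,\phi_h(x)\phi_h(x)^\top/d_h$, and define the effective size of the block $h$ as
$$D_h=\min\Big\{\|\Sigma_h\|^{-1},\ 1+\frac n{\log(nd)}\Big\}\ge1 .$$
We use the following assumptions:

(P1) the smallest non-zero eigenvalue of $XX^\top/d$ is at least $1-o_P(1)$, and $\|Y-\Pi Y\|=o_P(\sqrt n)$;

(P2) $\sum_he^{-tD_h}=o(n)$ for every $t>0$.

The main step is a risk bound with leading constant one for approximate solutions of (3).

**Proposition 3.1.** *Assume (P2), and let $A<\infty$ and $\zeta_n\to0$. Then*
$$\overline R(\beta)\le\frac{(\tau+\Omega(\beta))^2\|u\|^2}{n}+o_P(1),$$
*uniformly over all $\beta$, $u$ and $\tau\ge0$ such that*
$$\|Y-X\beta-\tau u\|\le\zeta_n\sqrt n,\quad X^\top u\in\partial\Omega(\beta),\quad \tau+\Omega(\beta)\le A\sqrt n,\quad\|u\|\le A .$$

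**Theorem 3.2.** *Assume (P1) and (P2), and let $b_n=o(\sqrt n)$. Then, uniformly over $0\le\lambda\le n^{-1/2}$,*
$$\overline R(\widehat\beta(\lambda))\le\max\{R_n^*,\,n\lambda^2\}+o_P(1). \tag{5}$$
*In particular, $\widehat\beta(\lambda)$ is persistent for any choice of $\lambda\in[0,\sqrt{R_n^*/n}]$.*

**Remarks.**

1. If $|\mathcal H|=o(n)$, then (P2) holds for every distribution of $x$.
2. Suppose the covariates are orthonormal under the distribution of $x$. Then (P1) holds if $d/n^2\to\infty$, because $\mathbb E\|XX^\top/d-I\|_F^2\le n^2/d$. Assumption (P2) holds if $\log|\mathcal H|=o(\min_hd_h)$ and $\log d=o(\sqrt n)$. No independence among the covariates is needed.
3. The constant one in Proposition 3.1 is essential, since any larger constant would only bound the risk by a multiple of $R_n^*$. Koehler et al. (2021) obtain bounds with constant one for Gaussian designs, by Gaussian comparison.

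### 3.2. ANOVA Models

For the saturated model we can say exactly when the penalty may be dropped. The relevant condition is

(C) $\displaystyle\sum_{x:\,p(x)>0}p(x)\min\Big\{np(x),\frac1{np(x)}\Big\}\to0$.

**Theorem 3.3.** *In the saturated model, assume that $2^K=o(n)$ or, more generally, that (P2) holds. Then $\widehat\beta(0)$ is persistent for all conditional distributions of $y$ given $x$ and all $b_n=o(\sqrt n)$ if and only if (C) holds.*

The two orders of magnitude in this statement are the best possible.

**Proposition 3.4.** *Let $c>0$.*

*(i) There are two-way tables satisfying (C) for which no estimator is persistent for all response distributions when $b_n=c\sqrt n$.*

*(ii) There are tables satisfying (C) with $2^K\le cn$, and a response distribution, for which $\widehat\beta(0)$ is not persistent even when $b_n=0$.*

**Remarks.**

1. Condition (C) asks that the cells with expected count of order one carry vanishing probability. Apart from this, the table can be arbitrarily unbalanced and the factors arbitrarily dependent.
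2. Many more factors are allowed under mild regularity. Suppose each factor has $q\to\infty$ levels, and the cells of each $j$-way margin have probability at most $(\kappa/q)^j$, with $\kappa$ fixed. Then $\|\Sigma_h\|^{-1}\ge((q-1)/\kappa)^{|h|}$. Hence (P2) holds if $\log K=o(q)$ and $K^2\log q=o(n)$.

## 4. Inequalities for Estimation

We continue with the saturated model, and write $y=f_{\beta^0}(x)+\varepsilon$ with $\mathbb E(\varepsilon|x)=0$ and $\mathbb E\varepsilon^2=\sigma^2>0$. The response may now be unbounded, and no truncation is used. Let
$$r_n=\sum_h\min\Big\{\|\beta^0_h\|^2,\frac{\sigma^2d_h}n\Big\},\qquad G=\sum_h\min\Big\{1,\frac{n^5}{d_h}\Big\},\qquad\omega_n=\frac{G^2}n+\frac nd .$$
The quantity $r_n$ is the risk of an oracle that knows which effects are worth estimating, and $G$ is an effective number of blocks. For fixed $\kappa\ge1$ and $0<\gamma\le1/2$, we assume:

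(E1) $\kappa^{-1}\le d\,p(x)\le\kappa$ for every cell $x$;

(E2) $\mathbb E(\varepsilon^4|x)\le\kappa\sigma^4$;

(E3) $r_n/\sigma^2+n/d\le n^{-\gamma}$ and $G\le n^{\gamma/20}$.

If all factors have $q\ge n^a$ levels and $K\le(q-1)/2$, then $G=O(K^{\lceil6/a\rceil})$. So (E3) allows $K$ to be a small power of $n$, in which case $|\mathcal H|$ is exponential in a power of $n$.

### 4.1. Oracle Inequality and Exact Loss

**Theorem 4.1.** *Under (E1)–(E3), for every fixed $A$,*
$$\sup_{0\le\lambda\le A\sigma/\sqrt n}\|\widehat\beta(\lambda)-\beta^0\|^2=O_P(r_n+\sigma^2\omega_n).$$

**Theorem 4.2.** *Assume in addition that $p$ is uniform, that $\varepsilon$ is independent of $x$, and that $\sigma^2\omega_n=o(r_n)$. Then, uniformly over $0\le\lambda\le\sigma/\sqrt n$,*
$$\|\widehat\beta(\lambda)-\beta^0\|^2=(1+o_P(1))\,\frac{2\sigma^2}n\sum_hc_hd_h,\qquad c_h=1-\Big(1+\frac{n\|\beta_h^0\|^2}{\sigma^2d_h}\Big)^{-1/2}. \tag{6}$$

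**Remarks.** Suppose that $\beta^0$ is supported on a set $\mathcal H_0$ of blocks, of total dimension $d_0$.

1. If $G^2=O(d_0)$, Theorem 4.1 gives the rate $\sigma^2(d_0/n+n/d)$. The first term is the minimax rate when $\mathcal H_0$ is known. The second is unavoidable for any least squares solution, because the cells observed once already contribute $(1-o_P(1))\sigma^2n/d$ to the loss (compare Muthukumar et al., 2020). In this range, $\widehat\beta(0)$ attains the minimax rate whenever any least squares solution does.
2. If $\min_{h\in\mathcal H_0}n\|\beta_h^0\|^2/(\sigma^2d_h)\to\infty$, the loss (6) is asymptotic to $2\sigma^2d_0/n$. For example, take a $q\times q\times q$ table with three main effects of constant size, no interactions, and $n=q^\alpha$ with $1<\alpha<2$. The loss is then asymptotic to $6\sigma^2q/n$.
3. The proof of Theorem 4.2 shows that the path is constant to first order on $[0,\sigma/\sqrt n]$. It agrees there with blockwise soft thresholding at the level $\sigma\sqrt{d_h/n}$.
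4. The results hold also when $n$ is comparable to some $d_h$. Risk bounds for kernel interpolation have peaks at such sample sizes (Liang et al., 2020).

### 4.2. The Role of the Weights

**Proposition 4.3.** *Replace the weights $\sqrt{d_h}$ by $d_h^{\,a}$, where $a\ge0$ and $a\ne1/2$, and fix $K\ge2$. There is a sequence of models satisfying (E1)–(E3), with uniform $p$, standard normal errors and a constant regression function, along which $\|\widehat\beta(0)-\beta^0\|$ does not tend to zero in probability.*

## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1) in the following form. Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most one. If $\|\mathbb ES\|\le\mu\le s$, then
$$\mathbb P(\|S\|\ge s)\le D(e\mu/s)^s. \tag{7}$$
If $\mathbb ES=\mu I$ and $0<s\le1$, then $\mathbb P(\|S-\mu I\|\ge s\mu)\le2De^{-s^2\mu/3}$.

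**Proof of Proposition 3.1.** We combine several known devices:

- the kernel representation of the group lasso (see Bach, 2008);
- Maurey's random rounding (Pisier, 1981);
- the control of sequential prediction errors by the norm of a kernel interpolant (Zhdanov and Kalnishkan, 2013; Liang and Recht, 2023);
- the martingale argument of Cesa-Bianchi et al. (2004).

To reach the final estimator, we apply the last two to a short terminal window of the sample and then average over orderings.

Fix $0<\eta<1/2$. The constants below depend only on $A$. Apply (7) to $X_h^\top X_h/d_h$ with $s=\max\{e^2n\|\Sigma_h\|,\log(nd)\}$, and recall that $\|M_h\|\le n$. With probability at least $1-1/n$, we obtain $\|M_h\|\le e^2n/D_h$ for all $h$. We work on this event, with $n$ so large that $\zeta_n\le\eta^2$. Let $(\beta,u,\tau)$ be as in the statement.

*Step 1: rounding.* Let $a_h=\sqrt{d_h}\|\beta_h\|$, so that $\beta_h=a_hX_h^\top u/d_h$. Round each $a_h$, independently and without bias, to an adjacent multiple $a_h'$ of $\eta^4D_h/\sqrt n$. Put $\beta'_h=a_h'X_h^\top u/d_h$. The variance of $a_h'$ is at most $a_h\eta^4D_h/\sqrt n$. Therefore the expectation, over the rounding, of
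$$\|X(\beta'-\beta)\|^2+n\,\mathbb E_x(f_{\beta'}-f_\beta)^2+(\Omega(\beta')-\Omega(\beta))^2 \tag{8}$$
is at most
$$\sum_h\frac{a_h\eta^4D_h}{\sqrt n}\big(\|M_h\|+n\|\Sigma_h\|+1\big)\le C\eta^4n .$$
Fix a realization for which (8) is at most $C\eta^4n$. Let $a_0'$ be a multiple of $\eta^2\sqrt n$ with $\eta^2\sqrt n\le a_0'-\tau\le2\eta^2\sqrt n$, and put $N=a_0'+\sum_ha_h'$. Then
$$Y=X\beta'+a_0'u+z,\qquad \|z\|+|N-\tau-\Omega(\beta)|\le C\eta^2\sqrt n,\qquad|\overline R(\beta')-\overline R(\beta)|\le C\eta^2. \tag{9}$$

The probability vector $w=a'/N$ belongs to a deterministic finite set $\mathcal N$, which we now count. There are at most $C/\eta^2$ values of $a_0'$. The other coordinates are determined by integers $j_h\ge0$ with $\sum_hj_hD_h\le Cn/\eta^4$. For any $t>0$, the number of such sequences is at most
$$e^{Ctn/\eta^4}\prod_h(1-e^{-tD_h})^{-1}\le\exp\Big\{\frac{Ctn}{\eta^4}+\frac{\sum_he^{-tD_h}}{1-e^{-t}}\Big\}.$$
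Since $t$ is arbitrary, (P2) gives $\log|\mathcal N|=o(n)$.

*Step 2: sequential interpolation.* For $w\in\mathcal N$, define
$$\psi_i=\Big(\big(\sqrt{w_h/d_h}\,\phi_h(x_i)\big)_h,\ \sqrt{w_0}\,e_i\Big)\in\mathbb R^d\oplus\mathbb R^n,$$
where $e_i$ is the $i$-th coordinate vector. The $\psi_i$ are linearly independent, and they have unit norm by (1). For $v=((v_h)_h,v_0)$, let $g_v=\sum_h\sqrt{w_h/d_h}\,\phi_h^\top v_h$. Let $v^i$ be the shortest vector such that $\langle v^i,\psi_j\rangle=y_j$ for all $j\le i$. It depends only on $w$ and on the first $i$ observations.

For the $w$ found in Step 1, set
$$v^*=N\sum_iu_i\psi_i+(0,z/\sqrt{w_0}).$$
Then $g_{v^*}=f_{\beta'}$, and (9) gives $\langle v^*,\psi_i\rangle=y_i$ for all $i$. So $v^i$ is the projection of $v^*$ onto the span of $\psi_1,\dots,\psi_i$. Let $l=\lfloor\eta n\rfloor$, $m=n-l$ and $\Delta=\|v^*-v^m\|$. Since $w_0\ge c\eta^2$,
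$$\Delta\le N\Big\|\sum_{i>m}u_i\psi_i\Big\|+C\eta\sqrt n. \tag{10}$$
The vector $v^{i-1}$ has no component along $e_i$, so $y_i-g_{v^{i-1}}(x_i)=\langle v^i-v^{i-1},\psi_i\rangle$. The increments $v^i-v^{i-1}$ are orthogonal, and truncation can only reduce the errors. Hence
$$\sum_{i>m}\big(y_i-[g_{v^{i-1}}(x_i)]\big)^2\le\Delta^2. \tag{11}$$

*Step 3: passing to the risk.* Write $\overline R(g)=\mathbb E(y-[g(x)])^2$ for a function $g$, and define
$$Z_1=\max_{w\in\mathcal N}\frac1l\Big|\sum_{i>m}\Big\{\overline R(g_{v^{i-1}})-\big(y_i-[g_{v^{i-1}}(x_i)]\big)^2\Big\}\Big|,$$
$$Z_2=\max_{w\in\mathcal N}\ \sup_{\|v\|\le\eta^{1/4}\sqrt n}\Big\{\mathbb E_x(|g_v|\wedge2)-\frac1m\sum_{j\le m}(|g_v(x_j)|\wedge2)\Big\}.$$
These non-negative variables do not depend on $(\beta,u,\tau)$. Azuma's inequality gives $\mathbb EZ_1\le C\sqrt{\log(2|\mathcal N|)/l}=o(1)$. For fixed $w$, symmetrization and contraction (Ledoux and Talagrand, 1991) bound the mean of the supremum in $Z_2$ by $C\eta^{1/4}$. The bounded differences inequality then gives $\mathbb EZ_2\le C\eta^{1/4}+o(1)$.

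For $i>m$, the vector $v=v^*-v^{i-1}$ has norm at most $\Delta$ and is orthogonal to $\psi_1,\dots,\psi_m$. Thus $g_v(x_j)=-\sqrt{w_0}\,v_{0,j}$ for $j\le m$, and $\sum_{j\le m}g_v(x_j)^2\le\Delta^2$. Treating separately the cases $\Delta\le\eta^{1/4}\sqrt n$ and $\Delta>\eta^{1/4}\sqrt n$, we get
$$\mathbb E_x(|g_v|\wedge2)\le C\eta^{1/4}+Z_2+\frac{2\Delta^2}{\sqrt\eta\,n}.$$
Also $\overline R(\beta')-\overline R(g_{v^{i-1}})\le4\,\mathbb E_x(|g_v|\wedge2)$. Averaging over $i>m$ and using (11),
$$\overline R(\beta')\le(1+8\sqrt\eta)\frac{\Delta^2}l+C\eta^{1/4}+Z_1+4Z_2. \tag{12}$$

*Step 4: averaging over orderings.* Inequalities (10) and (12) hold for every ordering of the sample, with the same $\beta'$ and $w$. Under a random ordering, the last $l$ observations form a uniformly distributed subset $W$. Expanding the square,
$$\mathbb E_W\Big\|\sum_{i\in W}u_i\psi_i\Big\|^2\le\frac ln\|u\|^2+\frac{l^2}{n^2}\,u^\top\Big(w_0I+\sum_hw_hM_h\Big)u\le\frac ln\big(\|u\|^2+C\eta\big).$$
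Let $\overline Z$ be the average of $Z_1+4Z_2$ over all orderings. By (9), (10) and (12),
$$\overline R(\beta)\le\frac{(\tau+\Omega(\beta))^2\|u\|^2}n+C\eta^{1/4}+\overline Z .$$
By exchangeability, $\mathbb E\overline Z\le C\eta^{1/4}+o(1)$. As $\eta$ is arbitrary, Markov's inequality completes the proof. □

**Proof of Theorem 3.2.** We prove slightly more. Keep the first part of (P1), and let $y'\in[-1,1]$ be a function of $(x,y)$ whose sample values satisfy $\|\Pi Y-Y'\|=o_P(\sqrt n)$. We show that (5) holds when all risks are computed for the response $y'$. The theorem is the case $y'=y$.

Let $\beta^*\in B_n$ attain $R_n^*\le1$. By (1), $|f_{\beta^*}|\le b_n$. So the variance of $\|Y'-X\beta^*\|^2/n$ is at most $(1+b_n)^2/n\to0$, and
$$\xi:=\|\Pi Y-X\beta^*\|=\sqrt{nR_n^*}+o_P(\sqrt n).$$
Let $u$ be as in (3) and $s=\|u\|$. The matrix $XX^\top/d$ is a convex combination of the $M_h$, so $u^\top XX^\top u/d\le1$. By (P1), $s\le1+o_P(1)$. Moreover,
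$$\tau s^2+\Omega(\widehat\beta)=u^\top\Pi Y\le b_n+s\xi .$$
Hence Proposition 3.1 applies to the response $y'$, with $A=3$ and a suitable $\zeta_n$, with probability tending to one. With $T=\max\{\tau,\xi\}$, the last display gives
$$(\tau+\Omega(\widehat\beta))s\le sb_n+s(1-s^2)\tau+s^2\xi\le\max\{1,s^2\}(b_n+T),$$
where we used $s+s^2-s^3\le1$ for $s\le1$. This proves (5). □

**Proof of Theorem 3.3.** Assume (C). Let $y'=y$ when $np(x)\le1$, and $y'=\mathbb E(y|x)$ otherwise. Cells of the first kind contribute to $\|\Pi Y-Y'\|^2$ only through replicated observations. Each cell of the second kind contributes at most one in expectation. Thus
$$\mathbb E\|\Pi Y-Y'\|^2\le4n^2\sum_{np(x)\le1}p(x)^2+|\{x:np(x)>1\}|=o(n).$$
The risks of any predictor for $y$ and for $y'$ differ by the constant $\mathbb E(y-y')^2$. The first part of (P1) always holds in the saturated model, so persistence follows from the previous proof.

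If (C) fails, there is $a>0$ such that, along a subsequence, the cells with $a\le np(x)\le1/a$ have total probability at least $a$. Let $y$ be a random sign independent of $x$, so that $R_n^*=1$. The fitted value is $\pm1$ on every cell observed once. So $\overline R(\widehat\beta(0))-1$ is at least the total probability of these cells. This is a bounded variable, and its mean $\sum_xnp(x)^2(1-p(x))^{n-1}$ does not tend to zero. □

**Proof of Proposition 3.4.** Both examples have uniform $p$, and we may assume $c\le1$.

(i) Take $I_1=2n$ and $I_2=n$. Attach an independent random sign to each level of the first factor, and let $y$ be $c/2$ times that sign. The regression function involves blocks of total dimension $2n$. Its norm $\Omega$ is therefore at most $c\sqrt n$, and $R_n^*=0$. At least $n$ levels are unobserved, and their signs are independent of the data. So the risk of any estimator exceeds $c^2/20$ with probability tending to one, on average over the signs and hence for some choice of them.

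(ii) Choose $K$ with $cn/2<2^K\le cn$. Let the first $K-1$ factors be binary, let $I_K=n^3$, and let $y$ be a random sign independent of $x$. Let $X_0$ collect the $2^{K-1}$ blocks that do not involve the last factor. Each is a single column with entries $\pm1$. For $t>0$, put
$$z=X_0^\top Y/\sqrt n,\qquad\alpha_j=t\,\mathrm{sign}(z_j)(|z_j|-1)_+/\sqrt n .$$
By (4) and the concavity of the square root,
$$\Omega(\widehat\beta(0))\le\|\alpha\|_1+\|Y-X_0\alpha\|\le\sqrt n-\frac t{\sqrt n}\sum_j(|z_j|-1)_+^2+\frac{\|X_0\alpha\|^2}{2\sqrt n}.$$
Deleting the $i$-th term from the sums $z_j$ changes $(X_0\alpha)_i$ by at most $t$. After the deletion, $(X_0\alpha)_i$ has second moment at most $t^2$, by independence and orthonormality. So $\mathbb E\|X_0\alpha\|^2\le4t^2n$. By the central limit theorem, $\mathbb E(|z_j|-1)_+^2$ has a positive limit. A small $t$ thus gives $\mathbb E\,\Omega(\widehat\beta(0))\le(1-3a)\sqrt n$ for some $a>0$. In particular, $\Omega(\widehat\beta(0))\le(1-2a)\sqrt n$ with probability at least $a$.

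Let $g$ be the part of the fitted function that does not involve the last factor. Since $\Omega(\widehat\beta(0))\le\sqrt n$, the other part has $L_2$ norm $o(1)$. With probability tending to one, the observed levels of the last factor are distinct, and then $\|M_h\|\le1+o(1)$ for all $h\ni K$. On both events,
$$\sum_i(y_i-g(x_i))^2\le(1-a)^2n,\qquad\text{so that}\qquad\sum_i[g(x_i)]^2\ge a^2n .$$
The counts of the binary margin have sum of squares $O_P(n)$. The Cauchy–Schwarz inequality then gives $\sum_i[g(x_i)]^2\le O_P(n)(\mathbb E_x[g]^2)^{1/2}$. Therefore $\overline R(\widehat\beta(0))-1=\mathbb E_x[g]^2+o(1)$ does not tend to zero in probability. □

For the remaining proofs we take $\sigma=1$, and write $\epsilon$ for the vector of errors. Split $\mathcal H$ into
$$\mathcal L=\{h:d_h\le n^{1-\gamma/3}\},\qquad\mathcal U=\{h:n^{1-\gamma/3}<d_h\le n^5\},\qquad\mathcal V=\{h:d_h>n^5\}.$$
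Then $|\mathcal L|+|\mathcal U|\le G$, and the blocks in $\mathcal L$ have total dimension $d_{\mathcal L}\le n^{1-\gamma/4}$. Set
$$F_h=M_h-I,\qquad\xi_h=\sqrt{d_h/n}\,F_h\epsilon .$$
Lemma 6.1 in the Appendix collects the probabilistic estimates we need. Its last part shows that the vectors $\xi_h$, $h\in\mathcal U$, behave like additional well-conditioned columns of $X_{\mathcal L}$. This takes the place of a restricted eigenvalue condition.

Call a random vector $w\in\mathbb R^n$ *admissible* if
$$\|w\|^2=O_P(nr_n),\qquad\sum_{\mathcal U}(w^\top\xi_h)^2=o_P(n^2r_n),\qquad\sum_{\mathcal U}d_h\|F_hw\|^2=O_P(Gn^{2+\gamma/3}r_n).$$
The sum of two admissible vectors is admissible. If $\beta$ is deterministic and $\|\beta\|^2=O(r_n)$, then $w=X\beta$ is admissible. This follows from Lemma 6.1(d) and the bound $\mathbb E(w^\top\xi_h)^2\le C(d_h/n)\,\mathbb E\|F_hw\|^2$.

**Lemma 5.1.** *Assume (E1)–(E3). Let $b$ be a random vector supported on $\mathcal L$ such that $w=X(\beta^0-b)$ is admissible. Put $\rho=\epsilon+w$ and*
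$$\nu=\sup_{0\le\tau\le A\sqrt n}\mathrm{dist}\Big(\frac{X_{\mathcal L}^\top\rho}{\max\{\tau,\|\rho\|\}},\ \partial\Omega_{\mathcal L}(b)\Big),$$
*where $\Omega_{\mathcal L}$ is the restriction of $\Omega$ to the blocks in $\mathcal L$. If $\nu^2=O_P(nr_n+G)$, then*
$$\sup_{0\le\lambda\le A/\sqrt n}\|\widehat\beta(\lambda)-b\|\le C\nu/\sqrt n+o_P(\sqrt{r_n})+O_P(\sqrt{\omega_n}). \tag{13}$$

**Proof.** All estimates below hold with probability tending to one, uniformly in $\tau=n\lambda$ and in $\delta$. Let $T=\max\{\tau,\|\rho\|\}$, which is of order $\sqrt n$. Put $u=\rho/T$ and $m(\delta)=X\delta-(T-\tau)\Pi u$. Up to an additive constant, the objective (2) at $b+\delta$, divided by $\lambda$, equals
$$\Gamma(\delta)=\frac{\|m(\delta)\|^2}{2\tau}+\Omega(b+\delta)-\Omega(b)-u^\top X\delta .$$
For $\tau=0$, read the first term as zero if $m(\delta)=0$ and as infinity otherwise. In all cases $\widehat\beta(\lambda)-b$ minimizes the convex function $\Gamma$.

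*A comparison point.* Let $\delta^*=(T-\tau)\beta^u$, so that $m(\delta^*)=0$. We have $\|u\|=1$ whenever $T>\tau$, and $(I-\Pi)\rho=(I-\Pi)\epsilon$. So (4) and Lemma 6.1(a) give
$$\|\delta^*\|\le T/\sqrt d\le Cn^{-\gamma/2},\qquad T\,\Gamma(\delta^*)\le\|(I-\Pi)\epsilon\|^2=O_P(n\omega_n).$$
Consider any $\delta$ with $\Gamma(\delta)\le\Gamma(\delta^*)$ and $\|\delta\|\le n^{-\gamma/3}$. We will bound $\|\delta\|$ by the right side of (13), which is $o_P(n^{-\gamma/3})$. This suffices, because by convexity the segment from $\delta^*$ to $\widehat\beta(\lambda)-b$ then cannot reach the sphere of radius $n^{-\gamma/3}$.

For $h\notin\mathcal L$, let $\theta_h=\sqrt{d_h}\|\delta_h\|/T$, and put
$$\Theta=\sum_{h\notin\mathcal L}\theta_h,\qquad F=\sum_{h\notin\mathcal L}\theta_hF_h,\qquad M=\Theta I+F .$$
Comparing the objective at $b+\delta$ and at $b+\delta^*$ gives $\Omega(b+\delta)\le\Omega(b)+T$. Hence $\Theta\le1+\sqrt{d_{\mathcal L}}\|\delta\|/T\le2$, and $\|\delta_{\mathcal V}\|\le Cn^{-2}$. By Lemma 6.1(b), each $h\in\mathcal U$ with $d_h\le n^{1+\gamma/3}$ satisfies $\theta_h\|M_h\|\le Cn^{-\gamma/6}\log n$, and there are at most $G$ such blocks. The larger blocks satisfy $\|M_h\|\le C$. Thus $\|M\|\le C$.

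*A lower bound for $\Gamma$.* For any $v\in\mathbb R^n$ we have
$$\frac{\|m(\delta)\|^2}{2\tau}\ge v^\top m(\delta)-\frac\tau2\|v\|^2,\qquad\Omega_{\mathcal L}(b+\delta_{\mathcal L})-\Omega_{\mathcal L}(b)-u^\top X_{\mathcal L}\delta_{\mathcal L}\ge-\nu\|\delta\|,$$
and, for $h\notin\mathcal L$,
$$(u-v)^\top X_h\delta_h\le\frac{T\theta_h}2\big\{1+(u-v)^\top M_h(u-v)\big\}.$$
Combining these inequalities with $\|u\|\le1$,
$$\Gamma(\delta)\ge-\nu\|\delta\|-\frac T2u^\top Fu+v^\top Q-\frac{\tau+T\|M\|}2\|v\|^2,$$
where
$$Q=X_{\mathcal L}\delta_{\mathcal L}+F\rho+\Big(\Theta-1+\frac\tau T\Big)\rho+\Big(1-\frac\tau T\Big)(I-\Pi)\epsilon .$$
Maximizing over $v$ yields
$$c\|Q\|^2\le T\nu\|\delta\|+\tfrac12\rho^\top F\rho+O_P(n\omega_n). \tag{14}$$

*The two sides of (14).* For $h\in\mathcal U$, let $t_h=\sqrt n\|\delta_h\|/T$, so that $\theta_hF_h\epsilon=t_h\xi_h$ and $\sum_{\mathcal U}\sqrt{d_h}\,t_h\le2\sqrt n$. By admissibility,
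$$\Big\|\sum_{\mathcal U}\theta_hF_hw\Big\|\le\frac{\|\delta\|}T\Big(\sum_{\mathcal U}d_h\|F_hw\|^2\Big)^{1/2}=o_P(\sqrt{nr_n}).$$
Also $\|\sum_{\mathcal V}\theta_hF_h\|\le2/n$. With Lemma 6.1(c), these bounds give
$$\rho^\top F\rho\le\big\{O_P(\sqrt{nG})+o_P(n\sqrt{r_n})\big\}\|\delta\|+o_P(nr_n)+C. \tag{15}$$
They also show that $Q$ is the sum of $z=X_{\mathcal L}\delta_{\mathcal L}+\sum_{\mathcal U}t_h\xi_h$, a multiple of $\rho$, and a vector of norm $o_P(\sqrt{nr_n})+O_P(\sqrt{n\omega_n})$.

We have $\|X_{\mathcal L}^\top\epsilon\|=O_P(\sqrt{nd_{\mathcal L}})$ and $\|w\|=o_P(\sqrt n)$. Using Lemma 6.1(c) again,
$$|\rho^\top z|/\|\rho\|\le o_P(\sqrt n)\|\delta\|+o_P(1)\|z\| .$$
Projecting $Q$ onto the orthogonal complement of $\rho$ and applying Lemma 6.1(e),
$$\|Q\|/\sqrt n\ge c\|\delta\|-o_P(\sqrt{r_n})-O_P(\sqrt{\omega_n}). \tag{16}$$
Inserting (15) and (16) in (14) gives the required bound on $\|\delta\|$. □

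**Proof of Theorem 4.1.** Let $\mathcal S=\{h:\|\beta_h^0\|^2>d_h/n\}$. Its total dimension is at most $nr_n$, so $\mathcal S\subset\mathcal L$. Take $b=\beta^0_{\mathcal S}$. Then $\|\beta^0-b\|^2\le r_n$, and $w$ is admissible. Moreover,
$$\nu^2\le8nr_n+2\sum_{\mathcal L}\Big(\frac{\|X_h^\top\rho\|}{\|\rho\|}-\sqrt{d_h}\Big)_+^2 .$$
The unit vectors $\rho/\|\rho\|$ and $\epsilon/\|\epsilon\|$ are at distance $O_P(\sqrt{r_n})$, and $\|X_{\mathcal L}\|=O_P(\sqrt n)$. So Lemma 6.1(c) gives $\nu^2=O_P(nr_n+G)$, and Lemma 5.1 applies. □

**Proof of Theorem 4.2.** For $h\in\mathcal L$, a fixed $a\in\mathbb R^{d_h}$ and $0\le t\le1$, we have
$$\mathbb E\Big(\|a+tX_h^\top\epsilon/n\|-\sqrt{\|a\|^2+t^2d_h/n}\Big)^2\le C/n. \tag{17}$$
By scaling, it suffices to check $t=1$. The squares of the two terms then differ by
$$2a^\top X_h^\top\epsilon/n+(d_h/n^2)\big(\|\epsilon\|^2-n+\epsilon^\top F_h\epsilon\big).$$
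By (19) below, this has second moment at most $C(\|a\|^2+d_h/n)/n$, and (17) follows.

For $h\in\mathcal L$, let $z_h=\beta_h^0+X_h^\top\epsilon/n$ and $b_h=c_hz_h$. Let $r_n^*=2\sum_hc_hd_h/n$, which is of the same order as $r_n$. The definition of $c_h$ gives
$$(1-c_h)^2\|\beta_h^0\|^2+c_h^2d_h/n=2c_hd_h/n .$$
For $h\notin\mathcal L$ we have $n\|\beta_h^0\|^2/d_h\le n^{-2\gamma/3}$, so $\|\beta_h^0\|^2=(1+o(1))\,2c_hd_h/n$ uniformly. By (17),
$$\|b-\beta^0\|=(1+o(1))\sqrt{r_n^*}+O_P(\sqrt{G/n}). \tag{18}$$

We check that $w$ is admissible. It is the sum of a vector $X\beta$, with $\beta$ deterministic and $\|\beta\|^2=O(r_n)$, and of
$$w'=-X_{\mathcal L}\Lambda X_{\mathcal L}^\top\epsilon/n,$$
where $\Lambda$ is diagonal with blocks $c_hI$. We have $\|\Lambda X_{\mathcal L}^\top\epsilon/n\|^2=O_P(r_n)$, so the first two conditions for $w'$ follow from Lemma 6.1(a) and (e). For the third, the mean of $\|F_hw'\|^2$ given the design is at most $\|X_{\mathcal L}\|^2\|F_hX_{\mathcal L}\Lambda\|_F^2/n^2$. Apply Lemma 6.1(d) to each column of $\Lambda$, and use $\|\Lambda\|_F^2=O(nr_n)$.

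It remains to bound $\nu$, with $A=1$. The vector $X_{\mathcal L}^\top X\beta^0_{\mathcal L^c}/n$ is centered, with second moment at most $r_nd_{\mathcal L}/n$. So Lemma 6.1(a) and (18) give
$$X_{\mathcal L}^\top\rho/n=z-b+o_P(\sqrt{r_n}).$$
The vector $v$ with blocks $\sqrt{d_h}\,z_h/\|z_h\|$ belongs to $\partial\Omega_{\mathcal L}(b)$, where any direction may be used if $z_h=0$. Since $(1-c_h)\sqrt{\|\beta_h^0\|^2+d_h/n}=\sqrt{d_h/n}$, (17) gives $\|\sqrt n(z-b)-v\|=O_P(\sqrt G)$. Finally, $\|v\|=\sqrt{d_{\mathcal L}}=o(\sqrt n)$, and uniformly over $\tau\le\sqrt n$,
$$\max\{\tau,\|\rho\|\}/\sqrt n=1+O_P(n^{-1/2}+\sqrt{r_n}).$$
Hence $\nu=O_P(\sqrt G)+o_P(\sqrt{nr_n})$. Lemma 5.1 and (18) now give (6). □

**Proof of Proposition 4.3.** Let every factor have $q\to\infty$ levels, and let $\Omega_a$ denote the modified norm.

If $a<1/2$, take $f_{\beta^0}=1$ and $n=\lfloor d^{1/2-a}\rfloor$. By (4),
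$$\|\widehat\beta(0)\|\le\Omega_a(\beta^Y)\le Cd^{a-1/2}\|Y\|=o_P(1),$$
whereas $\|\beta^0\|=1$.

If $a>1/2$, take $\beta^0=0$ and $n=\lfloor q^{K-1}/32\rfloor$. Call an observation isolated if no other one shares its first $K-1$ levels. With probability at least $7/8$, the errors of the non-isolated observations have sum of squares at most $n/4$. On this event, fit the isolated observations by a function of the first $K-1$ factors that vanishes elsewhere, and fit the others as in (4).

Let $h^*$ be the $K$-way interaction and $D=d_{h^*}$. All other blocks have dimension $O(n)$. So the least squares solution just described has $\Omega_a\le D^a\sqrt{n/(4d)}+O_P(n^a)$. Since $n/D\to0$, it follows that
$$\sqrt D\,\|\widehat\beta_{h^*}(0)\|\le\sqrt n/2+o_P(\sqrt n).$$
By (19), $\|X_{h^*}^\top\epsilon\|=(1+o_P(1))\sqrt{nD}$, while $\|X_h^\top\epsilon\|=O_P(n)$ for the other blocks. Therefore
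$$n-o_P(n)=\|\Pi\epsilon\|^2=\epsilon^\top X\widehat\beta(0)\le n/2+o_P(n)+O_P(n)\|\widehat\beta(0)\|,$$
which rules out $\|\widehat\beta(0)\|=o_P(1)$. □

## 6. Appendix

**Lemma 6.1.** *Assume (E1)–(E3), with $\sigma=1$.*

*(a) $\|\epsilon\|=\sqrt n+O_P(1)$, $\ \|(I-\Pi)\epsilon\|^2=O_P(n^2/d)$ and $\|X_{\mathcal L}^\top X_{\mathcal L}/n-\mathbb E\phi_{\mathcal L}\phi_{\mathcal L}^\top\|=o_P(1)$.*

*(b) With probability tending to one, $\|M_h\|\le C(n/d_h+\log n)$ for all $h\in\mathcal U$, $\|M_h\|\le C$ whenever $d_h>n^{1+\gamma/3}$, and $\|F_h\|\le1/n$ for all $h\in\mathcal V$.*

*(c) $\sum_{\mathcal U}(\epsilon^\top\xi_h)^2=O_P(nG)$ and $\sum_{\mathcal L}(\|X_h^\top\epsilon\|/\|\epsilon\|-\sqrt{d_h})^2=O_P(G)$.*

*(d) For deterministic $\beta$ and $h\in\mathcal U$, $\ \mathbb E\|F_hX\beta\|^2\le Cn^{2+\gamma/3}\|\beta\|^2/d_h$.*

*(e) Uniformly over $v\in\mathbb R^{d_{\mathcal L}}$ and $t\in\mathbb R^{\mathcal U}$ with $\sum_h\sqrt{d_h}|t_h|\le2\sqrt n$, with probability tending to one,*
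$$\Big\|X_{\mathcal L}v+\sum_{\mathcal U}t_h\xi_h\Big\|\ge c\sqrt n\,(\|v\|+\|t\|)-O_P(G).$$
*If $p$ is uniform, then also $\sum_{\mathcal U}\|X_{\mathcal L}^\top\xi_h\|^2=o_P(n^2)$.*

**Proof.** By (1), (E1) and orthonormality, $|k_h|\le1$ and $\mathbb E_xk_h(x,x')^2\le\kappa/d_h$ for every $x'$. Since $F_h$ has zero diagonal and $\mathbb E(\varepsilon^2|x)\le\sqrt\kappa$,
$$\mathbb E(\epsilon^\top F_h\epsilon)^2\le C\,\mathbb E\|F_h\|_F^2,\qquad\mathbb E\|F_h\|_F^2\le\kappa n^2/d_h. \tag{19}$$

(a) The first claim is Chebyshev's inequality. For the second, $\|(I-\Pi)\epsilon\|^2$ is at most the sum of $\epsilon_i^2$ over the replicated observations, which has mean at most $\kappa n^2/d$. For the third, whiten $\phi_{\mathcal L}$ and apply the two-sided matrix Chernoff inequality with $\mu=n/(\kappa d_{\mathcal L})\ge n^{\gamma/4}/\kappa$.

(b) For $h\in\mathcal U$, apply (7) with $\mu=\kappa n/d_h$ and $s=\max\{e^2\mu,7\log n\}$. If $d_h>n^{1+\gamma/3}$, use also $s=\max\{e\kappa,21/\gamma\}$. Each failure probability is at most $n^{-2}$. For the blocks in $\mathcal V$, (19) gives $\sum_{\mathcal V}\mathbb E\|F_h\|_F^2\le\kappa G/n^3$, and Markov's inequality applies.

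(c) Both claims follow from (19). For the second, use $\|X_h^\top\epsilon\|^2=d_h(\|\epsilon\|^2+\epsilon^\top F_h\epsilon)$ and $|\sqrt{1+s}-1|\le|s|$.

(d) The function $x'\mapsto d_h\,\mathbb E_x\{k_h(x',x)f_\beta(x)\}$ is the projection of $x\mapsto d\,p(x)f_\beta(x)$ onto the $h$-interactions. Its $L_2$ norm under the uniform distribution is thus at most $\kappa\|\beta\|$. Condition on $x_i$, and split $\sum_{j\ne i}k_h(x_i,x_j)f_\beta(x_j)$ into its mean and a centered sum. This gives
$$\mathbb E\|F_hX\beta\|^2\le C\|\beta\|^2\Big(\frac{n^2}{d_h}+\frac{n^3}{d_h^2}\Big),$$
and $n/d_h\le n^{\gamma/3}$.

(e) Let $\tilde k_h=\sqrt{d_h}\,k_h$ and $g_h=n^{-1/2}\sum_j\tilde k_h(\cdot,x_j)\epsilon_j$. The function $g_h$ is an $h$-interaction. Its mean square under the uniform distribution is $\epsilon^\top M_h\epsilon/n$, which is $1+o_P(1)$ uniformly over $\mathcal U$, by (19). By orthogonality and (E1),
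$$\mathbb E_x\Big(\phi_{\mathcal L}^\top v+\sum_{\mathcal U}t_hg_h\Big)^2\ge(\kappa^{-1}-o_P(1))(\|v\|^2+\|t\|^2). \tag{20}$$
We compare this quadratic form with $\|X_{\mathcal L}v+\sum_{\mathcal U} t_h\xi_h\|^2/n$. The terms that involve only $v$ are covered by (a).

For the mixed terms,
$$\frac{X_{\mathcal L}^\top\xi_h}n-\mathbb E_x(\phi_{\mathcal L}g_h)=n^{-3/2}\sum_j\epsilon_j\Big\{\sum_{i\ne j}\phi_{\mathcal L}(x_i)\tilde k_h(x_i,x_j)-n\,\mathbb E_x\big(\phi_{\mathcal L}\tilde k_h(\cdot,x_j)\big)\Big\}.$$
The summands in $j$ are uncorrelated, and each has second moment at most $Cnd_{\mathcal L}$. So the squared norms of these differences sum over $\mathcal U$ to $O_P(Gd_{\mathcal L}/n)=o_P(1)$. When $p$ is uniform, $\mathbb E_x(\phi_{\mathcal L}g_h)=0$, which proves the last claim of the lemma.

For the remaining terms, fix $h,h'\in\mathcal U$ and let $q_{jl}=\mathbb E_x\{\tilde k_h(x,x_j)\tilde k_{h'}(x,x_l)\}$, so that $|q_{jl}|\le\kappa$. Then
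$$\frac{\xi_h^\top\xi_{h'}}n-\mathbb E_x(g_hg_{h'})=\frac1{n^2}\sum_{j,l}\epsilon_j\epsilon_l\Big\{\sum_{i\ne j,l}\tilde k_h(x_i,x_j)\tilde k_{h'}(x_i,x_l)-nq_{jl}\Big\}. \tag{21}$$
A term with $j\ne l$ has second moment at most $Cn$, and terms with different unordered pairs $\{j,l\}$ are uncorrelated. So the off-diagonal part of (21) has second moment at most $C/n$.

Up to an error of order $1/n$ in $L_2$, the diagonal part is $n^{-2}\sum_{i\ne j}H_{ij}$, where
$$H_{ij}=\epsilon_j^2\big\{\tilde k_h(x_i,x_j)\tilde k_{h'}(x_i,x_j)-q_{jj}\big\}.$$
The conditional mean of $H_{ij}$ is zero given the $j$-th observation, and bounded given the $i$-th. Also $\mathbb EH_{ij}^2\le C\min\{d_h,d_{h'}\}$. By the variance formula for $U$-statistics, the diagonal part has second moment at most $C(1/n+\sqrt{d_hd_{h'}}/n^2)$.

Hence (21) equals $s_hs_{h'}Z_{hh'}$, where $s_h^2=n^{-1/2}+\sqrt{d_h}/n$ and $\mathbb EZ_{hh'}^2\le C$. The matrix $(Z_{hh'})$ has Frobenius norm $O_P(G)$. The resulting error in the quadratic form is at most
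$$O_P(G)\sum_{\mathcal U}t_h^2s_h^2\le O_P(G/\sqrt n)\big(\|t\|^2+2\|t\|\big).$$
Together with (20), this proves (e). □

## References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning, *Journal of Machine Learning Research*, 9, 1179–1225.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression, *Proceedings of the National Academy of Sciences*, 117, 30063–30070.

Bartlett, P. L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized linear regression: persistence and oracle inequalities, *Probability Theory and Related Fields*, 154, 193–224.

Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions, arXiv:2609.33675.

Bunea, F., Lederer, J. and She, Y. (2014). The group square-root lasso: theoretical properties and fast algorithms, *IEEE Transactions on Information Theory*, 60, 1313–1325.

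Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2004). On the generalization ability of on-line learning algorithms, *IEEE Transactions on Information Theory*, 50, 2050–2057.

Chhor, J., Sigalla, S. and Tsybakov, A. B. (2022). Benign overfitting and adaptive nonparametric regression, arXiv:2206.13347.

Chinot, G., Löffler, M. and van de Geer, S. (2022). On the robustness of minimum norm interpolators and regularized empirical risk minimizers, *Annals of Statistics*, 50, 2306–2333.

Donhauser, K., Ruggeri, N., Stojanovic, S. and Yang, F. (2022). Fast rates for noisy interpolation require rethinking the effect of inductive bias, *International Conference on Machine Learning*.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization, *Bernoulli*, 10, 971–988.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, arXiv:2305.14077.

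Huang, J. and Zhang, T. (2010). The benefit of group sparsity, *Annals of Statistics*, 38, 1978–2004.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting, arXiv:2106.09276.

Kur, G. and Bizeul, P. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity, arXiv:2603.28956.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer.

Liang, T., Rakhlin, A. and Zhai, X. (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels, *Conference on Learning Theory*.

Liang, T. and Recht, B. (2023). Interpolating classifiers make few mistakes, *Journal of Machine Learning Research*, 24.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity, *Annals of Statistics*, 39, 2164–2204.

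Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression, *IEEE Journal on Selected Areas in Information Theory*, 1, 67–83.

Nardi, Y. and Rinaldo, A. (2008). On the asymptotic properties of the group lasso estimator for linear models, *Electronic Journal of Statistics*, 2, 605–633.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates, *Advances in Neural Information Processing Systems*, 23.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12, 389–434.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, *International Conference on Artificial Intelligence and Statistics*.

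Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables, *Journal of the Royal Statistical Society*, Series B, 68, 49–67.

Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression, *Theoretical Computer Science*, 473, 157–178.

Zhou, M. and Ge, R. (2023). Implicit regularization leads to benign overfitting for sparse linear regression, arXiv:2302.00257.
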